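\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Dynamic Sharing Through the ADMM\\ Under Unequal Primal and Dual Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the solution of a dynamic sharing problem can be tracked by solving a few subproblems of the alternating direction method of multipliers (ADMM) per time step. Cao and Liu bounded the steady state error of the dynamic ADMM by a quantity of order $\sqrt\kappa(a+b)$, where $\kappa$ is the condition number and $a$ and $b$ are the normalized drifts of the optimal allocation and the optimal multiplier. We show that the sum can be replaced by geometric means. For the same algorithm, we prove a bound that is never larger than theirs. With a suitable penalty, it gives the error $4\sqrt{\kappa ab}$ for the slower of the two variables. We then propose a two-stage ADMM that tracks the faster variable with error $O(\sqrt\kappa\max\{a,b\}^{3/4}\min\{a,b\}^{1/4})$. Both orders are optimal when $1/\kappa\le b/a\le\kappa$ and only the current costs are accessible. More generally, we find the minimax error of deterministic methods up to absolute constants, for all sufficiently large $\kappa$, all drifts, and any number of accessible past costs. Finally, two planar examples show that the geometric mean is attained and that no single penalty can replace the two stages.
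\end{abstract}

\section{Introduction}

In a sharing problem, several subsystems make local decisions and jointly pay a cost that depends on the total of these decisions \cite{boyd}. The solution consists of an allocation and a multiplier, which is the price of the shared resource. When the costs change with time, both parts move, often at very different speeds. In a power grid with inelastic demand, a change in fuel costs moves the price and hardly affects the dispatched power. When supply is elastic, a change in demand does the opposite.

Cao and Liu \cite{caoliu} analyzed the dynamic ADMM, which performs one iteration per time step. Their main theorem bounds the steady state error in terms of a single drift, a weighted sum of the movements of the allocation and of the price. Let $a$ and $b$ bound these two movements per step, in the normalization of Section III-A, and let $\kappa$ be the condition number. With the best penalty, their bound is of order $\sqrt\kappa(a+b)$. It is governed by the faster variable and gains nothing when the other one is slow.

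In the literature, tracking bounds of this type go back to the work of Ling and Ribeiro on consensus problems \cite{ling}. Simonetto \cite{simonetto} gave a general theory in which a running contraction has error at most the drift of its fixed point divided by the contraction gap. With the tight static rates of \cite{giselsson}, this again gives the order $\sqrt\kappa(a+b)$ for the Douglas--Rachford and Peaceman--Rachford methods. For forward--backward splitting it gives the allocation error $O(\kappa a)$. On the dual problem it gives the multiplier error $O(\kappa b)$, and hence the allocation error $O(\kappa^{3/2}b)$. Other works treat intermittent loss of curvature \cite{maros}, more general constraints \cite{zhang}, prediction steps \cite{bastianello}, and costs that are not strongly convex \cite{kamijima}.

The closest work on optimality is that of Madden, Becker and Dall'Anese \cite{madden}. For a single smooth cost, they prove a lower bound of order $\sqrt\kappa a$ for gradient-span methods. They attain it with a long-step method, which keeps querying an old cost for about $\sqrt\kappa$ steps and extends to composite costs. Their model has no multiplier drift. To our knowledge, the joint dependence of the best possible error on $a$ and $b$ has not been determined.

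Our contributions are as follows.
\begin{itemize}
\item We sharpen the main theorem of \cite{caoliu} for the same algorithm and every penalty (Theorem 1). For $1/\kappa\le b/a\le\kappa$, the penalty $\sqrt{b/a}$ gives the steady state error $4\sqrt{\kappa ab}$ for the slower variable, and the same root mean square error for both variables (Corollary 1).
\item We propose a two-stage dynamic ADMM that also reduces the steady state error of the faster variable (Theorem 2). Table \ref{tab} shows the result when only the current costs are accessible. The gain over the best of the earlier bounds is of order $\kappa^{1/4}$ at $b/a=\kappa^{-1}$ and at $b/a=\kappa^{1/2}$. When all past costs are accessible, the allocation error is of order $\min\{\sqrt\kappa a,\sqrt{\kappa ab},\kappa b\}$. Long steps on the primal or the dual give only the first and the last of these terms, and the gain is again of order $\kappa^{1/4}$ at $b/a=\kappa^{-1/2}$.
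\item We prove that all these orders are optimal among deterministic methods, even with adaptive penalties and unlimited storage (Theorem 3).
\end{itemize}

\begin{table}[h]
\centering
\caption{Order of the steady state allocation error when only the current costs are accessible}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccccc}
Range of $b/a$ & $\le\kappa^{-3/2}$ & $[\kappa^{-3/2},\kappa^{-1}]$ & $[\kappa^{-1},1]$ & $[1,\kappa]$ & $\ge\kappa$\\ \hline
Bound of \cite{caoliu}, best penalty & $\sqrt\kappa a$ & $\sqrt\kappa a$ & $\sqrt\kappa a$ & $\sqrt\kappa b$ & $\sqrt\kappa b$\\
Best bound from \cite{caoliu,simonetto} & $\kappa^{3/2}b$ & $\kappa^{3/2}b$ & $\sqrt\kappa a$ & $\min\{\sqrt\kappa b,\kappa a\}$ & $\kappa a$\\
This paper (upper and lower bound) & $\kappa^{3/2}b$ & $\kappa^{3/4}\sqrt{ab}$ & $\sqrt\kappa\,a^{3/4}b^{1/4}$ & $\sqrt{\kappa ab}$ & $\kappa a$
\end{tabular}
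\end{table}

Section II states the problem and the algorithms. Section III proves the upper and lower bounds. Section IV works out two examples, and Section V concludes.

\section{Problem Statement and Algorithm Development}

This section specifies the problem and what an online method may do. It then recalls the dynamic ADMM and introduces the two-stage version.

\subsection{The Statement of the Problem}
At each time $k=1,2,\dots$ we face the problem
\begin{align}\label{problem}
\text{Minimize}_{x\in\mathbb R^N,\,z\in\mathbb R^M}~~f_k(x)+g_k(z)\qquad\text{s.t.}~~Ax+Bz=c,
\end{align}
where $B$ is square. The dynamic sharing problem is the case where $f_k$ is a sum of local costs, $A=[I,\dots,I]$, $B=-I$ and $c=0$. We write $(x_k^*,z_k^*,\lambda_k^*)$ for the primal/dual solution and put $u_k^*=(z_k^*,\lambda_k^*)$. Unmarked norms are Euclidean or spectral.

A \emph{call} to $f_l$ returns the minimizer of $f_l(x)+\frac\sigma2\|Ax\|^2-\ip{w}{Ax}$, for a vector $w$ and a number $\sigma\ge0$ chosen by the caller. A call to $g_l$ returns either the minimizer of $g_l(z)+\frac\sigma2\|Bz\|^2-\ip{w}{Bz}$ or the gradient $\nabla g_l(w)$, as the caller prefers. We refer to $w$ as the query.

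\begin{defi}
An \emph{online method with window $D\in\{1,2,\dots,\infty\}$} is a deterministic rule that, at each time $k$, makes at most four calls to costs with index in $(k-D,k]$ and then reports an estimate $(\hat z_k,\hat\lambda_k)$. Each call and each estimate may depend on all earlier replies.
\end{defi}

Four calls amount to two ADMM iterations. The window restricts only which costs can be called, and not what can be stored. The algorithm of \cite{caoliu} has $D=1$.

\subsection{Preliminaries of the Dynamic ADMM}
One ADMM iteration on \eqref{problem} with penalty $\rho>0$ maps $(z,\lambda)$ to $(z^+,\lambda^+)=T_{k,\rho}(z,\lambda)$, where
\begin{align*}
x^+&=\arg\min_{x}~f_k(x)+\ip{\lambda}{Ax}+\tfrac\rho2\|Ax+Bz-c\|^2,\\
z^+&=\arg\min_{z'}~g_k(z')+\ip{\lambda}{Bz'}+\tfrac\rho2\|Ax^++Bz'-c\|^2,\\
\lambda^+&=\lambda+\rho(Ax^++Bz^+-c).
\end{align*}

\begin{alg}[The dynamic ADMM \cite{caoliu}]
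Start from any $u_0$. At time $k$, set $u_k=(z_k,\lambda_k)=T_{k,\rho}(u_{k-1})$, and let $x_k$ be the corresponding $x^+$.
\end{alg}

\subsection{Development of the Two-Stage Dynamic ADMM}
Suppose that the multiplier is the slower variable. A small penalty then protects its estimate from the motion of the allocation. However, a small penalty also lets a multiplier error turn into a much larger allocation error when the curvature of the costs changes. We therefore give the two tasks to two iterations. A \emph{pilot} estimates the multiplier, and a second ADMM with a larger penalty is pulled toward that estimate. The pull is a form of Halpern's anchoring \cite{halpern}, applied to one block and with a moving anchor.

\begin{alg}[The two-stage dynamic ADMM]
Choose $\rho>0$, $\theta\in(0,1)$ and any $u_0$. At time $k$:
\begin{enumerate}
\item Advance the pilot by one iteration and read its multiplier estimate $\bar\lambda_k$.
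\item Set $(z_k,\lambda_k)=T_{k,\rho}\big(z_{k-1},(1-\theta)\lambda_{k-1}+\theta\bar\lambda_k\big)$.
\item Report $(\hat z_k,\hat\lambda_k)=(z_k,\bar\lambda_k)$.
\end{enumerate}
If the allocation is the slower variable, use the mirror version. There the pilot supplies $\bar z_k$, step 2 is $(z_k,\lambda_k)=T_{k,1/\rho}((1-\theta)z_{k-1}+\theta\bar z_k,\lambda_{k-1})$, and the report is $(\bar z_k,\lambda_k)$.
\end{alg}

For $D=1$ and $1/\kappa\le b/a\le\kappa$, the pilot is simply Algorithm 1 with another penalty. The general choice is given in Proposition 2.

\section{Convergence Analysis}

We first state the assumptions and normalize the problem. We then analyze Algorithm 1 (Theorem 1) and Algorithm 2 (Theorem 2). Finally, we prove the matching lower bound (Theorem 3).

\subsection{Assumptions}
The assumptions are those of \cite{caoliu}, except that $f_k$ may be nonsmooth and may take the value $+\infty$.

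\begin{assump}
Every $g_k$ is $m$-strongly convex and has an $L$-Lipschitz gradient, with $m>0$.
\end{assump}
\begin{assump}
Every $f_k$ is closed, proper and $\widetilde m$-strongly convex, with $\widetilde m>0$.
\end{assump}
\begin{assump}
The smallest eigenvalue $\alpha$ of $B^{\mathsf T}B$ is positive.
\end{assump}

Define
\[
\kappa=\frac{L\|B\|^2}{m\alpha},\qquad \eps=\kappa^{-1/2},\qquad \rho_0=\sqrt{\frac{mL}{\alpha\|B\|^2}}.
\]
As a function of $c-Bz$, the cost $g_k$ is $m/\|B\|^2$-strongly convex with an $L/\alpha$-Lipschitz gradient. We rename $c-Bz$ as $z$, and divide the costs, the multiplier, the penalty and $\widetilde m$ by $\rho_0$. This only relabels the calls and the ADMM iterates. \emph{From now on the constraint is $Ax=z$, and $g_k$ is $\eps$-strongly convex with a $1/\eps$-Lipschitz gradient.} The conjugate of $g_k$ has the same two constants. The solution exists, is unique, and is characterized by
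\begin{align}\label{kkt}
\nabla g_k(z_k^*)=\lambda_k^*,\qquad -A^{\mathsf T}\lambda_k^*\in\partial f_k(x_k^*),\qquad Ax_k^*=z_k^*.
\end{align}

\begin{assump}
There are $a,b>0$ such that $\|z_k^*-z_{k-1}^*\|\le a$ and $\|\lambda_k^*-\lambda_{k-1}^*\|\le b$ for all $k\ge2$.
\end{assump}

For $u=(z,\lambda)$ put $\|u\|_C^2=\frac\rho2\|z\|^2+\frac1{2\rho}\|\lambda\|^2$. Fix $t\in(0,1)$ and let
\begin{gather*}
\delta_1=\frac{2t\eps}{\rho},\qquad \delta_2=2(1-t)\eps\rho,\qquad \delta=\min\{\delta_1,\delta_2\}\le1,\\
d_{1,k}=\sqrt{\rho/2}\,\|z_k^*-z_{k-1}^*\|,\qquad d_{2,k}=\|\lambda_k^*-\lambda_{k-1}^*\|/\sqrt{2\rho}.
\end{gather*}
The number $\delta$ is the one in \cite{caoliu}. Normalization multiplies their norm by $\rho_0^{-1/2}$ and their drift by at most $\rho_0^{-1/2}$, so it does not weaken their result. That result \cite[Theorem 3]{caoliu} now reads
\begin{align}\label{old}
\limsup_{k\to\infty}\|u_k-u_k^*\|_C\le\frac{d}{\sqrt{1+\delta}-1},\qquad d=\sup_k\,(d_{1,k}+d_{2,k}).
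\end{align}
Suppose that both drifts attain their bounds at some step. Since $\delta\le2\eps/(\rho+1/\rho)$, the resulting bound on $\|z_k-z_k^*\|$ is at least $\sqrt\kappa(a+b/\rho)(\rho+1/\rho)\ge\sqrt\kappa(a+b)$ for every $\rho$.

We need two auxiliary facts. The first is due to Beck and Teboulle \cite[Lemmas 4.1 and 4.3 and the proof of Theorem 4.4]{fista}.

\begin{lem}
Let $\phi$ be convex with a $1/\eps$-Lipschitz gradient, let $h$ be closed, proper and convex, and let $y^*$ minimize $F=\phi+h$. Run $J\ge1$ iterations of FISTA from $y_0$, each of which uses one gradient of $\phi$ and one proximal map of $h$. The method produces a number $t_J\ge(J+1)/2$ and points $y_J$ and $v_J=t_Jy_J-(t_J-1)y_{J-1}$ with
\[
2\eps t_J^2\big(F(y_J)-F(y^*)\big)+\|v_J-y^*\|^2\le\|y_0-y^*\|^2 .
\]
\end{lem}

The second is a standard interpolation fact.

\begin{lem}
If vectors $p,q$ of a Euclidean space satisfy $\ip pq\ge\eps(\|p\|^2+\|q\|^2)$, then $Hp=q$ for some symmetric operator $H$ on that space with spectrum in $[\eps,1/\eps]$.
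\end{lem}
\begin{proof}
Let $s_\pm=(1/\eps\pm\eps)/2$. Since $2s_+\eps\ge1$, we have $\|q-s_+p\|^2\le(s_+^2-1)\|p\|^2=s_-^2\|p\|^2$. Hence $q-s_+p=sRp$, where $0\le s\le s_-$ and $R$ is the identity or a reflection. Take $H=s_+I+sR$.
\end{proof}

\subsection{Convergence Analysis}

Assumptions 1--4 are in force throughout. We start from the usual one-step inequality of the ADMM, as in \cite{dengyin} and \cite[Proposition 1]{caoliu}, and include a short proof.

\begin{prop}
Let $u^+=T_{k,\rho}(u)$, $(p^+,q^+)=u^+-u_k^*$ and $r=\|u-u_k^*\|_C$. Then
\begin{gather}
\|u^+-u_k^*\|_C^2+\eps\max\{\|p^+\|^2,\|q^+\|^2\}\le r^2,\label{step}\\
\|x^+-x_k^*\|\le\min\big\{\widetilde m^{-1/2},\,2\sqrt\rho\|A\|/\widetilde m\big\}\,r.\label{xstep}
\end{gather}
\end{prop}
\begin{proof}
Put $(p,q)=u-u_k^*$ and $v=A(x^+-x_k^*)$. The optimality of $x^+$, \eqref{kkt} and the strong convexity of $f_k$ give
\begin{align}\label{mono}
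\widetilde m\|x^+-x_k^*\|^2+\rho\|v\|^2\le\ip{\rho p-q}{v}.
\end{align}
The multiplier update gives $q^++\rho p^+=q+\rho v$. Therefore, by \eqref{mono},
\[
\|u^+-u_k^*\|_C^2+\ip{p^+}{q^+}=\frac{\|q+\rho v\|^2}{2\rho}\le\frac{\|q\|^2}{2\rho}+\rho\ip pv-\frac\rho2\|v\|^2\le r^2.
\]
The optimality of $z^+$ means that $\lambda^+=\nabla g_k(z^+)$. Strong convexity and cocoercivity then give $\ip{p^+}{q^+}\ge\eps\|p^+\|^2$ and $\ip{p^+}{q^+}\ge\eps\|q^+\|^2$. This proves \eqref{step}.

Since $\|\rho p-q\|\le2\sqrt\rho\,r$, inequality \eqref{mono} yields $\widetilde m\|x^+-x_k^*\|^2\le2\sqrt\rho\,r\|v\|-\rho\|v\|^2$. The right side is at most $r^2$, and also at most $2\sqrt\rho\,r\|A\|\|x^+-x_k^*\|$. This proves \eqref{xstep}.
\end{proof}

Inequality \eqref{step} damps the two blocks at different rates, $\delta_1$ and $\delta_2$. The bound \eqref{old} charges both drifts at the smaller rate. The next theorem charges each drift at its own rate.

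\begin{thm}
Let $\gamma_i=\sqrt{1+\delta_i}$, $\gamma=\sqrt{1+\delta}$, and
\[
\widetilde d=\sup_k\sqrt{\omega_1d_{1,k}^2+\omega_2d_{2,k}^2},\qquad \omega_i=\frac{1-1/\gamma}{1-1/\gamma_i}\in(0,1].
\]
For every $\rho>0$ and $k\ge1$, Algorithm 1 satisfies
\begin{gather}
\|u_k-u_k^*\|_C\le E_k:=\frac{\widetilde d}{\sqrt{1+\delta}-1}+\frac{\|u_0-u_1^*\|_C}{(1+\delta)^{k/2}},\label{new}\\
\|x_k-x_k^*\|\le\min\big\{\sqrt{2/\widetilde m},\,2\sqrt{2\rho}\|A\|/\widetilde m\big\}\,E_k.\label{newx}
\end{gather}
\end{thm}
\begin{proof}
Let $r_k=\|u_{k-1}-u_k^*\|_C$ and $R=\widetilde d/(1-1/\gamma)$. Consider the planar vectors
\[
y_k=\Big(\sqrt{\rho/2}\,\|z_k-z_k^*\|,\ \|\lambda_k-\lambda_k^*\|/\sqrt{2\rho}\Big),\qquad \Delta_k=(d_{1,k},d_{2,k}).
\]
Bound the maximum in \eqref{step} from below by the average with weights $t$ and $1-t$. Together with the triangle inequality in each block, this gives
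\begin{align}\label{two}
\gamma_1^2y_{k,1}^2+\gamma_2^2y_{k,2}^2\le r_k^2,\qquad r_{k+1}\le\|y_k+\Delta_{k+1}\|.
\end{align}
Young's inequality gives $(s+s')^2\le\gamma_is^2+s'^2/(1-1/\gamma_i)$. Hence every $y\in\mathbb R^2$ satisfies
\begin{align}\label{young}
\|y+\Delta_{k+1}\|^2\le\gamma_1y_1^2+\gamma_2y_2^2+Q,\qquad Q:=\frac{\widetilde d^{\,2}}{1-1/\gamma}=(1-1/\gamma)R^2.
\end{align}
In particular, $\gamma_1^2y_1^2+\gamma_2^2y_2^2\le R^2$ implies $\|y+\Delta_{k+1}\|\le R$.

If $r_k\le R$, take $y=y_k$ to get $r_{k+1}\le R$. If $r_k>R$, take $y=(R/r_k)y_k$. Since $\|y_k\|\le r_k/\gamma$, we get
\[
r_{k+1}\le R+(1-R/r_k)\|y_k\|\le R+(r_k-R)/\gamma .
\]
By induction, $r_k\le R+\gamma^{1-k}r_1=\gamma E_k$. Now \eqref{new} follows from $\|u_k-u_k^*\|_C=\|y_k\|\le r_k/\gamma$, and \eqref{newx} follows from \eqref{xstep} and $\gamma\le\sqrt2$.
\end{proof}

\begin{rem}
Since $\widetilde d\le d$, Theorem 1 implies \eqref{old} and the steady state bounds of \cite{caoliu} on $x_k$, $z_k$ and $\lambda_k$, with the same linear rate. When $\delta_1,\delta_2\le1$, the weight $\omega_i$ is of order $\delta/\delta_i$. A penalty away from $1$ can therefore discount the larger drift.
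\end{rem}

\begin{cor}
Let $1/\kappa\le b/a\le\kappa$ and $\rho=\sqrt{b/a}$. Then Algorithm 1 satisfies
\begin{gather*}
\limsup_{k\to\infty}\|z_k-z_k^*\|\le4\sqrt{\kappa ab}\quad\text{if }a\le b,\qquad
\limsup_{k\to\infty}\|\lambda_k-\lambda_k^*\|\le4\sqrt{\kappa ab}\quad\text{if }b\le a,\\
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\big(\|z_k-z_k^*\|^2+\|\lambda_k-\lambda_k^*\|^2\big)\le16\kappa ab\quad\text{in both cases.}
\end{gather*}
\end{cor}
\begin{proof}
Take $t=1/2$, so that $\delta_1=\eps/\rho\le1$ and $\delta_2=\eps\rho\le1$. Then $1/(1-1/\gamma_i)\le4/\delta_i$ and $\gamma_i(\gamma_i-1)\ge\delta_i/2$. Consequently
\[
Q\le\frac{4}{\delta_1}\frac{\rho a^2}2+\frac4{\delta_2}\frac{b^2}{2\rho}=\frac{4ab}\eps,\qquad
\frac{\widetilde d^{\,2}}{(\gamma-1)^2}=\frac{Q}{\gamma(\gamma-1)}\le\frac{8ab}{\eps\delta}.
\]
If $a\le b$, then $\delta=\eps/\rho$, and we use \eqref{new} with $\|z\|^2\le(2/\rho)\|u\|_C^2$. If $b\le a$, then $\delta=\eps\rho$, and we use $\|\lambda\|^2\le2\rho\|u\|_C^2$. Finally, \eqref{two} and \eqref{young} give
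\[
\frac\eps4\big(\|z_k-z_k^*\|^2+\|\lambda_k-\lambda_k^*\|^2\big)\le\sum_{i=1}^2\gamma_i(\gamma_i-1)y_{k,i}^2\le r_k^2-r_{k+1}^2+Q,
\]
and the last claim follows by summation.
\end{proof}

\begin{rem}
This penalty equates $\rho a$ and $b/\rho$. These are the sizes of the dual and primal residuals of an iterate that moves with the optimum, so the choice agrees with the residual balancing principle of \cite{he}.
\end{rem}

To state the optimal errors for all drifts and windows, define
\begin{align}\label{psi}
J=\min\{D,\lfloor\sqrt\kappa\rfloor\},\quad
S=\min\Big\{\sqrt{\kappa ab},\ \frac{\kappa\min\{a,b\}}{J}\Big\},\quad
\Psi(v)=\operatorname{median}\Big\{S,\ \sqrt{\sqrt\kappa\,vS},\ \sqrt\kappa S\Big\}.
\end{align}
For $D=1$, the values of $\Psi(a)$ form the last row of Table \ref{tab}. In general
\begin{align}\label{Srange}
\sqrt\kappa\min\{a,b\}\le S\le\sqrt\kappa\max\{a,b\},
\end{align}
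so $\Psi(\min\{a,b\})=S$. We first construct a pilot with this accuracy.

\begin{prop}
There is an online method with window $D$ and two calls per step whose steady state error is at most $11S$ in $z$ if $a\le b$. Likewise, there is one whose steady state error is at most $11S$ in $\lambda$ if $b\le a$.
\end{prop}
\begin{proof}
If $S=\sqrt{\kappa ab}$, then $1/\kappa\le b/a\le\kappa$ and Corollary 1 applies. Otherwise $S=\kappa v/J$ with $v=\min\{a,b\}$. In this case we use the long steps of \cite{madden}, shortened to fit the window.

Let $h_l(z)=\inf\{f_l(x):Ax=z\}$. This function is closed, proper and convex because $f_l$ is coercive. The point $z_l^*$ minimizes $g_l+h_l$, and $\lambda_l^*$ minimizes $g_l^\star(\lambda)+h_l^\star(-\lambda)$, where $\star$ denotes conjugation. Use the first problem to track $z$ and the second to track $\lambda$. In either case, a gradient of the smooth term is one call to $g_l$. A proximal map of the other term is one call to $f_l$, by Moreau's identity in the dual case.

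The objective is $\eps$-strongly convex. With $s=t_J^2/\kappa$, Lemma 1 therefore gives
\[
s\|y_J-y^*\|^2+\|v_J-y^*\|^2\le\|y_0-y^*\|^2.
\]
By convexity, $y'=(sy_J+v_J)/(1+s)$ satisfies $\|y'-y^*\|\le\|y_0-y^*\|/\sqrt{1+s}$. Since $J^2\le\kappa$, we have $\sqrt{1+s}\ge\sqrt{1+J^2/(4\kappa)}\ge1+J^2/(9\kappa)$.

Divide time into blocks of length $J$. During each block, run $J$ iterations on the first problem of the block, starting from the previous $y'$. Always report the latest completed $y'$. The error $e_j$ of the $j$th result for its own problem obeys
\[
e_j\le\frac{e_{j-1}+Jv}{1+J^2/(9\kappa)},
\]
so $\limsup_j e_j\le9\kappa v/J$. A reported result belongs to a problem that is fewer than $2J$ steps old. This adds at most $2Jv\le2\kappa v/J$ to the error.
\end{proof}

The second stage converts accuracy in the slow variable into accuracy in the fast one.

\begin{prop}
Let $\rho\ge\eps$ and $\theta=\eps/(3\rho)$. If $\limsup_k\|\bar\lambda_k-\lambda_k^*\|\le E$, then Algorithm 2 satisfies
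\[
\limsup_{k\to\infty}\|z_k-z_k^*\|\le3\sqrt\kappa\,(\rho a+b)+E/\rho .
\]
The mirror version satisfies the same statement with $(z,a)$ and $(\lambda,b)$ interchanged.
\end{prop}
\begin{proof}
Use the norm $|(p,q)|^2=\|p\|^2+\|q\|^2/\rho^2$. Let $r_k$ be the distance in this norm from $u_k^*$ to the argument of $T_{k,\rho}$ in step 2. Put $(p_k,q_k)=u_k-u_k^*$ and $s=\eps/\rho\le1$. By \eqref{step},
\[
(1+2s)\|p_k\|^2+\|q_k\|^2/\rho^2\le r_k^2 .
\]
Since $(1-\theta)^2(1+2s)\ge(1-2s/3)(1+2s)\ge1$, it follows that $|(p_k,(1-\theta)q_k)|\le(1-\theta)r_k$. The next argument differs from $u_{k+1}^*$ by
\[
\big(p_k,(1-\theta)q_k\big)+\big(z_k^*-z_{k+1}^*,\ (1-\theta)(\lambda_k^*-\lambda_{k+1}^*)+\theta(\bar\lambda_{k+1}-\lambda_{k+1}^*)\big).
\]
Thus
\[
r_{k+1}\le(1-\theta)r_k+a+b/\rho+\theta\|\bar\lambda_{k+1}-\lambda_{k+1}^*\|/\rho,
\]
and $\limsup_k r_k\le(a+b/\rho)/\theta+E/\rho$. The claim follows from $\|p_k\|\le r_k$. Inequality \eqref{step} is unchanged when the two blocks are interchanged and $\rho$ is replaced by $1/\rho$, so the same argument covers the mirror version.
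\end{proof}

\begin{thm}
For all $\kappa\ge1$, $a,b>0$ and $D$, there is an online method with window $D$ such that, on every instance,
\[
\limsup_{k\to\infty}\|\hat z_k-z_k^*\|\le17\,\Psi(a),\qquad\limsup_{k\to\infty}\|\hat\lambda_k-\lambda_k^*\|\le17\,\Psi(b).
\]
The method is Algorithm 2 (its mirror version if $a<b$), with the pilot of Proposition 2 and
\[
\rho=\sqrt{\frac{S}{\sqrt\kappa\max\{a,b\}}},\qquad\theta=\frac{\eps}{3\rho}.
\]
If this $\rho$ is smaller than $\eps$, step 2 is replaced by $z_k=\nabla g_k^\star(\bar\lambda_k)$, or by $\lambda_k=\nabla g_k(\bar z_k)$ in the mirror version.
\end{thm}
\begin{proof}
By symmetry, assume $b\le a$. The pilot has error at most $11S=11\Psi(b)$. Put $P=\sqrt{\sqrt\kappa aS}$, so that $P=S/\rho=\sqrt\kappa\rho a$. By \eqref{Srange}, $\sqrt\kappa b\le S\le P$.

If $\rho\ge\eps$, then $\Psi(a)=P$, and Proposition 3 bounds the allocation error by $3P+3P+11P$. If $\rho<\eps$, then $\Psi(a)=\sqrt\kappa S$. The map $\nabla g_k^\star$ is $\sqrt\kappa$-Lipschitz and sends $\lambda_k^*$ to $z_k^*$, so the allocation error is at most $11\sqrt\kappa S$.
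\end{proof}

\begin{rem}
The gain does not come from the second iteration per step. Let $D=1$ and $\kappa^{-3/2}\le b/a\le1$, so that $\rho\ge\eps$ and $a\le P$. Run the pilot at odd times and the second stage at even times, and hold each estimate for one step. Each stage sees the drifts $2a$ and $2b$. The multiplier error is then at most $22S+b\le23S$, and the allocation error is at most $6P+6P+23P+a\le36P$. The case $1\le b/a\le\kappa^{3/2}$ is symmetric. Hence the three middle columns of Table \ref{tab} are attained with two calls per step, as in Algorithm 1.
\end{rem}

\subsection{Optimality of the Bounds}

\begin{thm}
Let $\kappa\ge2^{14}$, $a,b>0$ and $D\in\{1,2,\dots,\infty\}$. There is a dimension $M=O(\kappa^2)$ with the following property. For every online method with window $D$, there is an instance satisfying Assumption 4 on which
\[
\limsup_{k\to\infty}\|\hat z_k-z_k^*\|\ge2^{-25}\,\Psi(a),\qquad\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\|\hat z_k-z_k^*\|^2\ge2^{-35}S^2 .
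\]
In this instance $A=I_M$, and all $f_k$ and $g_k$ are quadratics whose Hessians have spectra in $[\eps,1/\eps]$. The same statement holds for $\hat\lambda_k-\lambda_k^*$, with $\Psi(b)$ in place of $\Psi(a)$.
\end{thm}

The proof uses the resisting oracle of \cite{ny}, the idea of dividing a chain of coordinates between two functions \cite{arjevani,woodworth}, and a moving geometric optimum as in \cite{madden}. It adds two ingredients. First, the allocation and the multiplier decay along the chain at different rates, which sustains a hidden error of order $S$. Second, a tensor product with another chain lets the hidden multiplier error be spent on a short peak of order $\Psi(a)$ in the allocation error.

\begin{proof}
We construct one epoch, consisting of the times $1,\dots,K'$ and starting from $u_0^*=0$, and then repeat it.

\emph{Step 1: Parameters.}
Let $\bar\tau=\max\{1,\sqrt\kappa/(128D)\}$, and let $\tau$ be the point of $[1/\bar\tau,\bar\tau]$ nearest to $\sqrt{a/b}$. Put $S_0=2^{-15}S$ and $\Gamma=\Psi(a)/(128S)$, so that $\eps\Gamma\le2^{-7}$. Define $\xi,\eta,\zeta\in(0,1)$ by
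\[
1-\xi^2=16\eps\tau,\qquad1-\eta^2=16\eps/\tau,\qquad1-\zeta^2=8\eps\Gamma .
\]
All three right sides are at most $1/8$, so $\xi^8,\eta^8,\zeta^8\ge1/2$. If $\bar\tau=1$, then $\xi=\eta$. Otherwise Bernoulli's inequality gives $\xi^{8D},\eta^{8D}\ge1-64D\eps\bar\tau=1/2$. In both cases
\begin{align}\label{ratio}
1/2\le(\xi/\eta)^i\le2\qquad(0\le i<8D).
\end{align}
Since $\bar\tau\ge\sqrt\kappa/(128J)$, we have $\min\{a/\tau,b\tau\}=\min\{\sqrt{ab},\bar\tau\min\{a,b\}\}\ge\eps S/128$. Therefore
\begin{align}\label{loss}
(1-\xi^8)S_0\le64\eps\tau S_0\le a/4,\qquad(1-\eta^8)S_0\le64\eps S_0/\tau\le b/4 .
\end{align}

Let $K=\lceil\kappa\rceil$. If $\Gamma<2$, put $K'=K$. If $\Gamma\ge2$, put $K'=K+\lceil4\Gamma S_0/a\rceil$. In the latter case $\Psi(a)>S$, so \eqref{psi} and \eqref{Srange} give $a>b$ and $\Psi(a)^2\le\sqrt\kappa aS\le\kappa a^2$. Then $\tau\ge1$, $K'-K\le1+\sqrt\kappa$, and
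\begin{align}\label{burst}
\eta\ge\zeta,\qquad\eps\Gamma^2S_0\le2^{-29}a,\qquad\zeta^{8(K'-K)}\ge1-32\eps\Gamma(1+4\Gamma S_0/a)\ge1/2 .
\end{align}

\emph{Step 2: Nested subspaces.}
Let $n_0=8K'+7$. Take orthonormal vectors $e_0,\dots,e_{n_0+1}$ and put $\mathcal E_i=\operatorname{span}\{e_i,\dots,e_{n_0+1}\}$. Set
\[
\chi=\frac{\sqrt{(1-\xi^2)(1-\eta^2)}}{1+\xi\eta}\ge8\eps,\qquad\chi'=\frac{1-\zeta^2}{1+\zeta^2}\ge4\eps\Gamma .
\]
Choose unit vectors $p_{n_0},q_{n_0}$ in the plane $\mathcal E_{n_0}$ with inner product $(-1)^{n_0}\chi$, and define backward
\[
p_i=\sqrt{1-\xi^2}\,e_i+\xi p_{i+1},\qquad q_i=(-1)^i\sqrt{1-\eta^2}\,e_i+\eta q_{i+1}.
\]
By induction, $p_i$ and $q_i$ are unit vectors in $\mathcal E_i$ with $\ip{p_i}{q_i}=(-1)^i\chi$. Define $p_i',q_i'$ in the same way, with $(\zeta,\zeta,\chi')$ in place of $(\xi,\eta,\chi)$.

For each \emph{level} $l\in\{0,\dots,n_0\}$, let $j(l)=\max\{0,l-8K\}$ and $\mathcal V_l=\mathcal E_l\otimes\mathcal E_{j(l)}$. These subspaces decrease with $l$. Let $\Pi_l$ be the orthogonal projector onto $\mathcal V_l$, and consider the unit vectors
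\[
U_l=p_l\otimes q'_{j(l)},\qquad V_l=q_l\otimes p'_{j(l)},\qquad W_l=q_l\otimes q'_{j(l)}.
\]
For all $l$ we have $\ip{U_l}{W_l}=(-1)^l\chi$. For $l\ge8K$ we also have $\ip{V_l}{W_l}=(-1)^l\chi'$ and $\ip{U_l}{V_l}=\chi\chi'>0$. For $l\le l'$,
\begin{align}\label{proj}
\Pi_{l'}U_l=\mu U_{l'},\qquad\Pi_{l'}V_l=\nu V_{l'},\qquad\Pi_{l'}W_l=\nu W_{l'},
\end{align}
where $\mu=\xi^{l'-l}\zeta^{j(l')-j(l)}$ and $\nu=\eta^{l'-l}\zeta^{j(l')-j(l)}$.

\emph{Step 3: The optimal points.}
Define the amplitudes
\begin{align*}
X_k&=\min\{S_0,\ k\min\{a,b\}/4\},&Y_k&=0&&(0\le k\le K),\\
X_k&=\zeta^{8(k-K)}S_0,&Y_k&=\min\{\Gamma S_0,\ (k-K)a/4\}&&(K<k\le K').
\end{align*}
Since $4S_0/\min\{a,b\}\le2^{-13}\kappa$, we have $X_k=S_0$ for $k=K$ and for at least half of the times in the epoch. By \eqref{burst}, $Y_k\le2\Gamma X_k$ for all $k$.

In view of \eqref{proj}, we can obtain $z_k^*$ from $z_{k-1}^*$ by adding multiples of $U_{8k}$ and $V_{8k}$, and $\lambda_k^*$ from $\lambda_{k-1}^*$ by adding a multiple of $W_{8k}$, so that
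\begin{align}\label{hidden}
\Pi_{8k}z_k^*=X_kU_{8k}+Y_kV_{8k},\qquad\Pi_{8k}\lambda_k^*=X_kW_{8k}.
\end{align}
The coefficient of $U_{8k}$ in this increment is $X_k-\xi^8X_{k-1}$ for $k\le K$, and $(1-\xi^8)X_k$ for $k>K$. By \eqref{loss}, it lies in $[0,a/2]$. In the same way, the coefficient of $W_{8k}$ lies in $[0,b/2]$. The coefficient of $V_{8k}$ is zero for $k\le K$. For $k>K$, by \eqref{burst}, it satisfies
\[
0\le Y_k-\eta^8\zeta^8Y_{k-1}\le a/4+(1-\zeta^{16})\Gamma S_0\le a/4+64\eps\Gamma^2S_0\le a/2 .
\]
Thus Assumption 4 holds.

\emph{Step 4: The costs.}
Fix $k\in\{1,\dots,K'\}$, and let $\mathcal L_k$ be the set of levels with $8k\le l<8(k+D)$. The \emph{layer} of $l\in\mathcal L_k$ is $\mathcal V_l\ominus\mathcal V_{l+2}$ if $l+2\in\mathcal L_k$, and is $\mathcal V_l$ otherwise. The even layers form an orthogonal decomposition of $\mathcal V_{8k}$, and the odd layers form one of $\mathcal V_{8k+1}$.

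By \eqref{ratio}, \eqref{proj} and \eqref{hidden}, for $l\in\mathcal L_k$ we have
\[
\Pi_lz_k^*=XU_l+YV_l,\qquad\Pi_l\lambda_k^*=\Lambda W_l,\qquad\Lambda/2\le X\le2\Lambda,\quad0\le Y\le2\Gamma\Lambda,
\]
and $Y=0$ unless $l>8K$. Let $p$ and $q$ be the projections of $z_k^*$ and $\lambda_k^*$ onto the layer of $l$. Let $\mu,\nu$ be the factors in \eqref{proj} for $l'=l+2$, with $\mu=\nu=0$ if $l+2\notin\mathcal L_k$. Subtracting the inner products on $\mathcal V_{l+2}$ from those on $\mathcal V_l$ gives
\begin{gather*}
(-1)^l\ip pq=\chi X\Lambda(1-\mu\nu)+\chi'Y\Lambda(1-\nu^2),\\
\|p\|^2\le2X^2(1-\mu^2)+2Y^2(1-\nu^2),\qquad\|q\|^2=\Lambda^2(1-\nu^2).
\end{gather*}
Moreover,
\[
1-\mu\nu\ge\tfrac12(1-\mu^2)+\tfrac12(1-\nu^2),\qquad\tfrac12\chi X\Lambda\ge2\eps\max\{X^2,\Lambda^2\},\qquad\chi'Y\Lambda\ge2\eps Y^2.
\]
Hence
\begin{align}\label{sector}
(-1)^l\ip pq\ge\eps(\|p\|^2+\|q\|^2).
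\end{align}
By Lemma 2, each layer carries a symmetric operator with spectrum in $[\eps,1/\eps]$ that maps $p$ to $(-1)^lq$.

Let $G_k$ act by these operators on the even layers and as the identity on $\mathcal V_{8k}^\perp$. Let $F_k$ act by them on the odd layers and as the identity on $\mathcal V_{8k+1}^\perp$. Define
\begin{align*}
g_k(z)&=\tfrac12\ip z{G_kz}-\ip{(I-\Pi_{8k})(z_k^*-\lambda_k^*)}{z},\\
f_k(x)&=\tfrac12\ip x{F_kx}-\ip{(I-\Pi_{8k+1})(z_k^*+\lambda_k^*)}{x}.
\end{align*}
Then $\nabla g_k(z_k^*)=\lambda_k^*=-\nabla f_k(z_k^*)$, so \eqref{kkt} holds with $A=I$.

\emph{Step 5: Hiding the subspaces.}
So far nothing depends on the method. We now embed $\mathcal V_0$ isometrically in $\mathbb R^M$, with $M=(n_0+2)^2+6K'=O(\kappa^2)$, choosing the embedding while the method runs. The orthogonal complements in Step 4 are taken in $\mathbb R^M$.

Number the calls of time $k$ by $i=0,1,2,3$. Give call $i$ the level $8k+2i$ if it goes to a cost $g$, and the level $8k+2i+1$ if it goes to a cost $f$. The levels increase from call to call. When a call of level $l$ is made, extend the embedding to $\mathcal V_0\ominus\mathcal V_l$. Choose the new images orthogonal to the old images and to all queries and estimates issued so far in the epoch. There are at most $6K'$ queries and estimates, so there is enough room. After the estimate of time $K'$, complete the embedding by the same rule. In the final embedding, the query of each call of level $l$ is orthogonal to $\mathcal V_l$, and the estimate of time $k$ is orthogonal to $\mathcal V_{8k+7}$.

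We check that each reply is determined at the moment of the call. Suppose that a call of level $l$ goes to $g_{k_0}$, with $k_0$ in the epoch. The window condition gives $l\in\mathcal L_{k_0}$. Since $l$ is even, $\mathcal V_l$ is a sum of even layers, and so $\mathcal V_l^\perp$ is invariant under $G_{k_0}$. This subspace also contains the query and the linear coefficient of $g_{k_0}$. The reply is therefore unchanged if the blocks of $G_{k_0}$ inside $\mathcal V_l$ are replaced by the identity. The modified quadratic depends only on the part of the embedding that is already fixed. The same argument applies to $f_{k_0}$ with the odd layers. Thus the run just described is the run of the method on the final instance.

By \eqref{proj} and \eqref{hidden}, and since $\ip{U_{8k+7}}{V_{8k+7}}>0$ whenever $Y_k>0$,
\[
\|\hat z_k-z_k^*\|\ge\|\Pi_{8k+7}z_k^*\|\ge\tfrac14\max\{X_k,Y_k\}.
\]
This is at least $S_0/4$ for half of the epoch. At time $K'$, we have $Y_{K'}=\Gamma S_0$ if $\Gamma\ge2$, and $X_{K'}=S_0$ otherwise. In both cases the error is at least $\Gamma S_0/8=2^{-25}\Psi(a)$.

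\emph{Step 6: Repetition.}
Let $(z^\circ,\lambda^\circ)$ be the last optimal pair of an epoch. In the next epoch, use the costs $g_k(z-z^\circ)+\ip{\lambda^\circ}z$ and $f_k(x-z^\circ)-\ip{\lambda^\circ}x$ with a fresh embedding. This translates the optimal pairs by $(z^\circ,\lambda^\circ)$. A call to one of these costs is equivalent to a call to $g_k$ or $f_k$ with a shifted query, so Step 5 applies to the shifted queries and estimates. Costs of earlier epochs are already fixed, and calls to them are answered directly. Repeating forever proves both inequalities for $z$.

For $\lambda$, interchange $(z^*,a)$ and $(\lambda^*,b)$ in Steps 1--3. Condition \eqref{sector} is symmetric in $p$ and $q$, so the rest of the proof is unchanged.
\end{proof}

\begin{rem}
Theorems 2 and 3 identify $\Psi(a)$ and $\Psi(b)$ as the minimax steady state errors, up to absolute constants. In particular, the order obtained in \cite{caoliu} is optimal when $a$ and $b$ are comparable. For $D=1$ and $1/\kappa\le b/a\le\kappa$, Corollary 1 and Theorem 3 also show that Algorithm 1 is minimax optimal in mean square. The best peak error of the faster variable exceeds its best root mean square error by a factor of order $(\max\{a,b\}/\min\{a,b\})^{1/4}$.
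\end{rem}

\section{Examples}

The instances of Theorem 3 have high dimension. For Algorithm 1, the same effects can be computed in closed form in the plane. Let $\kappa\ge4$, $A=I_2$, and
\[
f_k(x)=\tfrac12\ip{x-z_k^*}{F(x-z_k^*)}-\ip{\lambda_k^*}x,\qquad g_k(z)=\tfrac12\ip{z-z_k^*}{G(z-z_k^*)}+\ip{\lambda_k^*}z,
\]
where $F$ and $G$ are symmetric with spectra in $[\eps,1/\eps]$.

\subsection{Drift at Constant Velocity}
Suppose that $u_k^*$ moves by a fixed vector $(\dot z,\dot\lambda)$ per step. By \eqref{step}, the error $u_k-u_k^*$ evolves by a fixed affine contraction, so it converges to a limit $(p,q)$. The iterates satisfy
\[
\lambda_k=\nabla g_k(z_k),\qquad\rho(x_k-z_k)=\lambda_k-\lambda_{k-1},\qquad\nabla f_k(x_k)+\lambda_k+\rho(z_k-z_{k-1})=0 .
\]
In the limit, these relations give
\begin{align}\label{steady}
q=Gp,\qquad(F+G)p=-\rho\dot z-F\dot\lambda/\rho .
\end{align}
Take
\begin{align}\label{FG}
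G=\begin{pmatrix}2\eps&1/2\\1/2&1/(2\eps)\end{pmatrix},\qquad F=\begin{pmatrix}2\eps&-1/2\\-1/2&1/(2\eps)\end{pmatrix}.
\end{align}
Both matrices dominate $\eps I$ and have trace at most $1/\eps$, so they are admissible. With $\dot z=(a,0)$ and $\dot\lambda=(0,-b)$, the first coordinate of \eqref{steady} yields
\[
\|p\|\ge\frac{\sqrt\kappa}4\Big(\rho a+\frac b{2\rho}\Big)\ge\sqrt{\kappa ab/8}\qquad\text{for every }\rho .
\]
So the allocation bound of Corollary 1 is attained within a factor of $12$, even with constant Hessians.

\subsection{A Sudden Change of Curvature}
The second example shows that tuning the penalty of Algorithm 1 cannot replace the second stage.

\begin{prop}
Let $\kappa\ge4$ and $b\ge a/\kappa$. For every $\rho>0$, there is a planar instance satisfying Assumptions 1--4 on which Algorithm 1 has $\limsup_k\|z_k-z_k^*\|\ge\sqrt\kappa\,a/24$.
\end{prop}
\begin{proof}
If $\rho\ge\eps$, use \eqref{FG} with $\dot z=(a,0)$ and $\dot\lambda=0$. Then \eqref{steady} gives $\|p\|=\sqrt\kappa\rho a/4$ and $\|q\|\ge\sqrt\kappa\rho a/8$. This settles the case $\rho\ge1$. If $\rho<\eps$, use $F=G=I/\eps$, $\dot z=0$ and $\|\dot\lambda\|=b$. Then $\|q\|=b/(2\eps\rho)\ge a/2$. So for every $\rho<1$ we can arrange that $\|q\|\ge\sqrt\kappa\max\{\rho,\eps\}a/8$.

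Now keep the optimum fixed for one step, and use $F=I/\eps$ and $G=\eps I$ in that step. Starting from the error $(p,q)$, the iteration produces the allocation error
\[
p^+=\frac{q+\eps\rho^2p}{(\rho+\eps)(1+\eps\rho)} .
\]
Since $\ip pq\ge0$, the numerator has norm at least $\|q\|$. The denominator is at most $3\max\{\rho,\eps\}$. Thus $\|p^+\|\ge\sqrt\kappa a/24$.

Insert such steps between longer and longer stretches of constant velocity. The errors are bounded by Theorem 1, so the errors at the ends of the stretches converge to $(p,q)$. The claim follows.
\end{proof}

For instance, at $b=a/\kappa$ the worst-case allocation error of Algorithm 1 is at least $\kappa^{1/2}a/24$ for every penalty, while that of Algorithm 2 is at most $17\kappa^{1/4}a$.

\section{Conclusion}

In this paper, we separated the drift of a dynamic sharing problem into the drift of the allocation and the drift of the multiplier. This sharpened the tracking bound of the dynamic ADMM for every penalty, and it showed that the penalty should depend on the ratio of the two drifts. A second, anchored iteration reduced the peak error of the faster variable. A matching lower bound showed that the resulting errors $\Psi(a)$ and $\Psi(b)$ are optimal up to absolute constants, for every window of accessible costs. The optimal tuning uses $\kappa$ and $b/a$. The lower bound concerns deterministic methods, large $\kappa$ and high dimension, and its constants were not optimized. We leave open whether the same errors can be reached without knowing $b/a$, and whether randomization helps.

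\end{document}
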